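\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\A{\mathcal{A}}
\def\S{\mathcal{S}}
\def\I{\mathcal{I}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\z{\boldsymbol{z}}
\def\b{\boldsymbol{b}}
\def\e{\boldsymbol{e}}
\def\one{\boldsymbol{1}}
\def\eps{\varepsilon}

\title{A Sharp Stability Threshold for the First Step of\\ Filtrated Algebraic Subspace Clustering}
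\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Filtrated algebraic subspace clustering, due to Tsakiris and Vidal, provably decomposes a transversal union of $n$ subspaces of $\R^D$ from noiseless data in general position. Its version for noisy data, FSASC, begins by fitting one form of degree $n$ and using its gradients as normals to the subspaces. We determine when this step is stable, for transversal arrangements with codimensions $c_1,\dots,c_n$ and sufficiently many generic data points. If $\sum_i(c_i-1)\le D-2$, the error of the normals is linear in the size of a small perturbation, except at no more than $\prod_{k\ne i}c_k-1$ points of the $i$th subspace, and this number is attained. If $\sum_i(c_i-1)\ge D-1$, stability fails on every subspace that is not a hyperplane: an arbitrarily small displacement of $\binom{n+D-1}{n}-1$ points turns the normals at all its unmoved points into the gradients of any prescribed form of degree $n$. The failure can reach the output. For large samples from $n\ge3$ coordinate axes and any filtration threshold below $1$, arbitrarily small perturbations make FSASC return, up to a small fraction of the points, any prescribed partition that splits the true clusters evenly. Finally, in the Gaussian noise model of Tsakiris and Vidal, we exhibit a symmetric arrangement of a plane and two lines whose estimated normals remain wrong as the noise tends to zero, when the sample size grows fast enough.
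\end{abstract}

\noindent\textbf{Key words.} Algebraic Subspace Clustering, Generalized Principal Component Analysis, Subspace Arrangements, Stability, Spectral Clustering

\section{Introduction}
In subspace clustering one observes points near a union of linear subspaces and must decide which points belong together. Algebraic methods fit polynomials to the data and differentiate them. They place no restriction on the dimensions of the subspaces, and their behavior on exact data is well understood. This paper is about how much of that behavior survives an arbitrarily small perturbation.

\subsection{Existing work}
Polynomial fitting and differentiation were developed in \cite{VMS,MYDF}. For subspaces of arbitrary dimensions, these methods need the number of independent vanishing polynomials, which is hard to estimate from noisy data. Tsakiris and Vidal \cite{TV} proposed to use one polynomial at a time, producing a descending chain of subspaces through a reference point. They proved that the resulting algorithm, FASC, is correct for noiseless data. They also gave a numerical version, FSASC, whose robustness they supported by experiments. Sparse methods have guarantees under noise \cite{WX,SEC}, but we know of no stability theorem or counterexample for FSASC.

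Some weaknesses of polynomial fitting are known. At a fixed noise level the least-squares fit is biased, and corrections appear in \cite{KMV,GMSS}. Its dependence on the normalization of the polynomial has led to gradient-based normalizations \cite{Taubin,KH1,KH2}. Ellis \cite{Ellis} studies discontinuities of statistical procedures in general. These results do not decide whether the fitted \emph{normals} become correct as the noise disappears.

On the algebraic side, we use the theorems of Conca and Herzog \cite{CH} and Derksen \cite{Derksen} on transversal arrangements. Our numerical threshold has appeared in a different role: Conca and Tsakiris \cite[Corollary 3.3]{CT1} showed that $\sum_i(c_i-1)\le D-2$ characterizes equality of the product and the intersection of the ideals of the subspaces. Recent regularity bounds \cite{CT2,HHT} lower the degree needed for exact data on generic arrangements.

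\subsection{Motivation}
FASC starts from a vanishing polynomial of \emph{minimal} degree, and minimality is what guarantees a nonzero gradient at some data point \cite[\S4.2]{TV}. Since that degree is unknown under noise, FSASC uses degree $n$ instead. The change looks harmless. As the noise tends to zero, the fit approaches the space of vanishing polynomials, and all of these have gradients orthogonal to the subspaces.

The gap in this reasoning is that the algorithm normalizes the gradient. If the limiting polynomial is singular at a data point, the direction computed there is determined by the error terms. We ask when this can happen at most of the points of a subspace, and what the error terms can then do.

\subsection{Paper contributions}
Our first contribution is a sharp threshold for the first step of a filtration (Theorem~\ref{thm:main}). For a transversal arrangement and sufficiently many generic points, the number of normals that arbitrarily small perturbations can corrupt is bounded independently of the sample size if and only if
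\[
\sum_{i=1}^n(c_i-1)\le D-2 .
\]
Below the threshold we find this number exactly, for each subspace. Above it, the normals on any subspace other than a hyperplane can be made the gradients of a prescribed form, at all but boundedly many points. The inequality holds precisely when $n$ is the minimal vanishing degree. Thus replacing the minimal degree by $n$ is safe only when it changes nothing. The same threshold applies to every fitting rule that has small residuals and reproduces unique exact fits.

Our second contribution is to carry the instability through to the output. For generic arrangements of at least three subspaces, no two of which span $\R^D$, and large clusters of equal size, a bounded number of tiny displacements removes essentially all cluster structure from the affinity (Theorem~\ref{thm:expander}). This holds for every filtration threshold below $1$ if $n$ is even, and for small thresholds if $n$ is odd. For coordinate axes, the output can be forced close to a prescribed partition that is independent of the true one (Theorem~\ref{thm:partition}).

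Our third contribution is an example that needs no adversary (Theorem~\ref{thm:gauss}). It uses the noise model of \cite[\S6.1]{TV} and a symmetric instance of the running example of that paper. As the noise tends to zero, with the sample size growing fast enough, the normals on one subspace remain wrong, and the affinity between the other two tends to a number close to $1$.

\subsection{Notation}
Throughout, $D\ge3$, $n\ge2$, and $\A=\S_1\cup\dots\cup\S_n$ is a union of nonzero proper subspaces of $\R^D$, none containing another. Their dimensions are $d_i$ and their codimensions are $c_i$. We put
\[
\chi(\A)=\sum_{i=1}^n(c_i-1),\qquad \kappa_i=\prod_{k\ne i}c_k,\qquad M=\binom{n+D-1}{n}.
\]
The arrangement is \emph{transversal} if $\bigcap_{i\in K}\S_i$ has codimension $\min\{D,\sum_{i\in K}c_i\}$ for every $K\subset[n]$. The space of forms of degree $k$ vanishing on $\A$ is $\I_{\A,k}$, and $\alpha$ is the least $k$ with $\I_{\A,k}\neq0$. If $p$ vanishes on $\S_i$ and $\x\in\S_i$, then $\nabla p(\x)\perp\S_i$. Orthogonal projection onto $\S$ is denoted by $\pi_\S$, and $\cong$ means equality up to a nonzero scalar.

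A data set is a list $\X=(\x_1,\dots,\x_N)$ of unit vectors, with repetitions allowed, together with a partition $[N]=J_1\cup\dots\cup J_n$ such that $\x_j\in\S_i$ for $j\in J_i$. An \emph{$\eps$-perturbation} of $\X$ is a list $\Y$ of unit vectors with $\|\y_j-\x_j\|\le\eps$ for all $j$.

We identify a form of degree $n$ with its vector of monomial coefficients in $\R^M$. Thus $q(\y)=\langle q,\nu(\y)\rangle$, where $\nu$ is the Veronese map. The matrix with rows $\nu(\y_j)^\top$ is $\nu(\Y)$.

\subsection{Paper organization}
Section~\ref{sec:review} describes FSASC, and section~\ref{sec:overview} illustrates the instability on an example. Section~\ref{sec:theory} proves the threshold theorem. Section~\ref{sec:FSASC} treats the affinity and the clustering, and section~\ref{sec:gauss} treats Gaussian noise. The algebraic results that we quote are stated in Appendix~\ref{app}.

\section{Review of Filtrated Spectral Algebraic Subspace Clustering}\label{sec:review}

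\subsection{Fitting and differentiating}
Given $\Y$, the algorithm computes a unit form $p_\Y$ of degree $n$ that minimizes $\|\nu(\Y)q\|$. We call the fit \emph{unique} if the smallest singular value of $\nu(\Y)$ is simple. The estimated normal at $\y_j$ is $\b_j=\nabla p_\Y(\y_j)/\|\nabla p_\Y(\y_j)\|$.

\begin{definition}[Tilt]
The \emph{tilt} of a form $q$ at an index $j\in J_i$ is
\[
\frac{\|\pi_{\S_i}\nabla q(\y_j)\|}{\|\nabla q(\y_j)\|}.
\]
If the gradient is zero, so that no normal is produced, the tilt is defined to be $1$.
\end{definition}

A correct normal has tilt $0$, and a vector lying inside the subspace has tilt $1$. Some of our results cover other ways of choosing the polynomial.

\begin{definition}[Admissible fitting rule]
A rule assigning a unit form $q_\Y$ of degree $n$ to each $\Y$ is \emph{admissible} at $\X$ if
\begin{enumerate}
\item there is a constant $C$ with $\|\nu(\Y)q_\Y\|\le C\eps$ for every $\eps$ and every $\eps$-perturbation $\Y$;
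\item $q_\Y$ spans the null space of $\nu(\Y)$ whenever that space is one-dimensional.
\end{enumerate}
\end{definition}

The least-squares rule is admissible, by comparison with a fixed unit form in $\I_{\A,n}$.

\subsection{Filtrations and affinities}
FSASC \cite[\S5.3]{TV} has a threshold $\delta$ and a minimum cluster size $L$. Row $j$ of its affinity matrix $\boldsymbol C$ is initially zero and is computed as follows.
\begin{enumerate}
\item Project the current points onto the hyperplane orthogonal to the gradient of the current polynomial at the reference point $\y_j$. The \emph{loss} of a point is the relative decrease of its norm.
\item If the reference point has loss greater than $\delta$, stop. If this happens in the first step, we say that $j$ is \emph{rejected}, and the row is set to
\begin{equation}\label{eq:rejected}
C_{jj'}=\sqrt{1-\langle\b_j,\y_{j'}\rangle^2},\qquad j'\in[N].
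\end{equation}
\item Otherwise discard the points with loss greater than $\delta$. If fewer than $L$ survive, stop. If at least $L$ survive, set the row to the norms of the projected survivors, with zeros elsewhere.
\item If the hyperplane has dimension greater than $1$ and enough points survive ($M$ always suffice), fit a new form of degree $n$ in orthonormal coordinates on the hyperplane and repeat.
\end{enumerate}
All entries of $\boldsymbol C$ lie in $[0,1]$. The threshold proposed in \cite{TV} is
\begin{equation}\label{eq:delta}
\delta=\gamma\beta,\qquad \beta=\frac1N\sum_{j=1}^N|\langle\y_j,\b_j\rangle|,
\end{equation}
where $\gamma>0$ is a parameter. In particular $\delta\le\gamma$. The synthetic experiments of \cite{TV} use $\gamma=0.1$. That paper also introduces a one-step method, SASC-D, with $C_{jj'}=1-|\langle\b_j,\y_{j'}\rangle|$.

Let $W=\boldsymbol C+\boldsymbol C^\top$, let $\Delta$ be the diagonal matrix of its row sums, and put $G=\Delta^{-1/2}W\Delta^{-1/2}$. The normalized Laplacian is $I-G$. Spectral clustering applies $k$-means to the rows of the matrix formed by the $n$ leading eigenvectors of $G$.

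\section{Instability of the Fitted Normals - Overview}\label{sec:overview}

\begin{example}\label{eg}
Let $u,v,w$ be orthonormal coordinates on $\R^3$, and let $0<\theta<\pi/4$. Take the plane $\S_1=\{w=0\}$ and the lines $\S_2,\S_3$ spanned by $(\cos\theta,0,\pm\sin\theta)$. Here $n=3$, but the quadric $vw$ already vanishes on $\A$. The spare degree can be used to vanish twice on $\S_2$:
\[
p=vw\,(w\cos\theta-u\sin\theta).
\]
This cubic vanishes on $\A$, and its gradient is zero on all of $\S_2$.
\end{example}

We perturb the data in two stages. Cubics in three variables form a space of dimension $10$. In the first stage we slide nine data points slightly along the surface $p=0$, so that $p$ becomes the only cubic through them. This \emph{pins} the fit to $p$.

In the second stage we move the same nine points off the surface by a much smaller amount. These nine displacements control the nine degrees of freedom of the fit. We can therefore \emph{steer} it to $p+\tau g$, for any cubic $g$ and small $\tau\ne0$. At every unmoved point of $\S_2$, the gradient of the fit is now exactly $\tau\nabla g$, and normalization removes the factor $\tau$. The size of the perturbation has disappeared from the answer, and so has the number of data points.

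The next section determines when such a $p$ exists and justifies both stages.

\section{Instability of the Fitted Normals - Theory}\label{sec:theory}

\subsection{Generic data}
Let $P_i$ be the span of the products $\prod_{k\ne i}\ell_k$, where $\ell_k$ is a linear form vanishing on $\S_k$. Let $U_i$ be the space of restrictions of elements of $P_i$ to $\S_i$.

\begin{definition}[Generic data]
The data set $\X$ is \emph{generic} if, for every $i$, we have $|J_i|\ge3M$ and the following holds. When $U$ is either $U_i$ or the space of all forms of degree $n$ on $\S_i$, no nonzero element of $U$ vanishes at $\x_j$ for $\dim U$ different indices $j\in J_i$.
\end{definition}

Independent uniform samples of this size from the unit spheres of the subspaces are generic with probability one. For generic data, a nonzero form of degree at most $n$ on $\S_i$ vanishes at fewer than $M$ indices of $J_i$: multiply it by a power of a linear form to reach degree $n$. In particular, the null space of $\nu(\X)$ is $\I_{\A,n}$, and $\X$ is in general position in the sense of \cite{TV}.

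\subsection{Singular points of vanishing polynomials}
The first lemma follows from Derksen's formula by a restriction argument, which appears for codimension two in \cite[Lemma 11]{CT2}.

\begin{lemma}\label{lem:alpha}
Let $\A$ be transversal. Then $\alpha=n$ if and only if $\chi(\A)\le D-2$. In that case $\dim P_i=\dim U_i=\kappa_i$ for every $i$.
\end{lemma}
\begin{proof}
Let $B$ be the set of integer vectors $(a_k)_{k\ne i}$ with $0\le a_k<c_k$, and write $|a|=\sum_ka_k$. By Theorem~\ref{thm:quoted}, $P_i$ is the space of all forms of degree $n-1$ vanishing on $\bigcup_{k\ne i}\S_k$, and
\[
\dim P_i=\#\{a\in B:|a|\le D-1\}.
\]
The subspaces $\S_k\cap\S_i$, $k\ne i$, are transversal in $\S_i$, with codimensions $\min\{c_k,d_i\}$. The same theorem gives
\[
\dim U_i=\#\{a\in B:|a|\le d_i-1\}.
\]
The kernel of the restriction $P_i\to U_i$ is $\I_{\A,n-1}$. It is therefore zero exactly when $\sum_{k\ne i}(c_k-1)\le d_i-1$, which is the inequality $\chi(\A)\le D-2$. Both counts are then $|B|=\kappa_i$.
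\end{proof}

\begin{lemma}\label{lem:singular}
Let $\A$ be transversal with $\chi(\A)\le D-2$, let $\X$ be generic, and let $Z\subset J_i$. There is a nonzero $p\in\I_{\A,n}$ with $\nabla p(\x_j)=0$ for all $j\in Z$ if and only if $|Z|<\kappa_i$.
\end{lemma}
\begin{proof}
Let $\ell_1,\dots,\ell_{c_i}$ be a basis of the linear forms vanishing on $\S_i$. By Theorem~\ref{thm:quoted}, every $p\in\I_{\A,n}$ can be written as $\sum_r\ell_rF_r$ with $F_r\in P_i$. For $\x\in\S_i$ we have
\[
\nabla p(\x)=\sum_rF_r(\x)\nabla\ell_r,
\]
so $\nabla p(\x)=0$ exactly when all $F_r(\x)=0$.

If this holds at $\kappa_i=\dim U_i$ data points, genericity makes every $F_r$ vanish on $\S_i$. Then $F_r\in\I_{\A,n-1}=0$, and $p=0$. If instead $|Z|<\kappa_i=\dim P_i$, choose a nonzero $F\in P_i$ vanishing at these points and take $p=\ell_1F$.
\end{proof}

\subsection{Pinning the fit}
To single out a polynomial by small displacements, each of its factors must have enough real zeros near the data. Irreducibility is always understood over $\R$. A \emph{smooth zero} of $f$ is a real point at which $f=0$ and $\nabla f\ne0$.

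\begin{definition}[Anchored form]
Let $H\subset[N]$. A nonzero squarefree form vanishing on $\X$ is \emph{anchored at $H$} if, for each of its irreducible factors $f$, there are at least $M$ indices $j\in H$ such that $\x_j$ lies in the closure of the set of smooth zeros of $f$.
\end{definition}

The next lemma applies the differentiation argument of \cite[\S4.2]{TV} to each factor separately.

\begin{lemma}\label{lem:anchor}
Let $\X$ be generic. Every nonzero $p\in\I_{\A,\alpha}$ is anchored at every set $H$ that omits at most $M$ indices.
\end{lemma}
\begin{proof}
Minimality of the degree makes $p$ squarefree. Let $f$ be an irreducible factor, and let $\A'$ be the union of those $\S_i$ on which $f$ vanishes. The form $p/f$ vanishes on the other subspaces. Choose a nonzero partial derivative $\partial f$. If $\A'$ were empty, or if $\nabla f$ vanished on $\A'$, then $(\partial f)\,p/f$ would be a nonzero element of $\I_{\A,\alpha-1}$.

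Hence $f$ vanishes on some $\S_i$ on which one of its partial derivatives does not. That derivative vanishes at fewer than $M$ indices of $J_i$. So $\x_j$ is a smooth zero of $f$ for more than $2M$ indices $j$, and at least $M$ of these belong to $H$.
\end{proof}

\begin{lemma}[Pinning]\label{lem:pin}
Let $p$ have degree $n$ and be anchored at $H$, and let $\eps>0$. There are a set $T\subset H$ with $|T|=M-1$ and an $(\eps/2)$-perturbation $\Y^0$, moving only the points indexed by $T$, such that the points $\y_j^0$, $j\in T$, are smooth zeros of $p$ with linearly independent Veronese vectors. In particular, $p$ spans the null space of $\nu(\Y^0)$.
\end{lemma}
\begin{proof}
Suppose that $k<M-1$ points have been placed as required. The forms of degree $n$ vanishing at them form a space of dimension $M-k\ge2$. Choose $h$ in this space that is not a multiple of $p$. Since $p$ is squarefree of degree $n$, some irreducible factor $f$ of $p$ does not divide $h$. It does not divide $h\,p/f$ either.

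Choose an unused $j\in H$ such that $\x_j$ is a limit of smooth zeros of $f$. By Proposition~\ref{prop:real}, arbitrarily close to $\x_j$ there is a smooth zero $\y$ of $f$ at which $h\,p/f\ne0$. By homogeneity we may take $\|\y\|=1$. This point is a smooth zero of $p$. Since $h(\y)\ne0$, its Veronese vector is independent of the previous ones. Put $\y_j^0=\y$ and continue.
\end{proof}

\subsection{Steering the fit}

\begin{lemma}[Steering]\label{lem:steer}
In the setting of Lemma~\ref{lem:pin}, let $g$ be any form of degree $n$, and let $\z_j\in\R^D$, $j\notin T$, be any vectors. For all sufficiently small $\tau$, there is an $\eps$-perturbation $\Y$ of $\X$ whose fit is unique and such that
\[
p_\Y\cong p+\tau g,\qquad \y_j=\frac{\x_j+\tau\z_j}{\|\x_j+\tau\z_j\|}\quad(j\notin T).
\]
\end{lemma}
\begin{proof}
For $j\notin T$, define $\y_j$ as displayed. For $j\in T$, let $\y_j$ be the normalization of $\y_j^0+t_j\nabla p(\y_j^0)$. The form $p+\tau g$ is an eigenvector of $\nu(\Y)^\top\nu(\Y)$ with eigenvalue $\lambda$ exactly when
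\begin{equation}\label{eq:IFT}
\Phi(t,\lambda,\tau):=\sum_{j=1}^N(p+\tau g)(\y_j)\,\nu(\y_j)-\lambda(p+\tau g)=0 .
\end{equation}
These are $M$ equations in the $M$ unknowns $(t,\lambda)$. Since $p$ vanishes on $\Y^0$, we have $\Phi(0,0,0)=0$, and at this point
\[
\frac{\partial\Phi}{\partial t_j}=\|\nabla p(\y_j^0)\|^2\,\nu(\y_j^0),\qquad \frac{\partial\Phi}{\partial\lambda}=-p .
\]
The first $M-1$ vectors form a basis of $p^\perp$, so the Jacobian is invertible. The implicit function theorem gives a solution $(t(\tau),\lambda(\tau))$ tending to $0$ with $\tau$.

At $\tau=0$ the eigenvalue $0$ is simple and all other eigenvalues are positive. By continuity, $\lambda(\tau)$ is simple and is the smallest eigenvalue for small $\tau$.
\end{proof}

\begin{remark}\label{rem:taubin}
The lemma also holds if the constraint $\|q\|=1$ is replaced by $q^\top B(\Y)q=1$, where $B$ is smooth and $B(\Y^0)$ is positive definite. The last column of the Jacobian becomes $-B(\Y^0)p$, which is still outside $p^\perp$.

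This covers the normalization $\sum_j\|\nabla q(\y_j)\|^2=1$ of \cite{Taubin,KH2}. Indeed, a form whose gradient vanishes on $\Y^0$ vanishes there by Euler's identity. It is then a multiple of $p$, and hence is zero because $p$ has smooth zeros in $\Y^0$.
\end{remark}

\subsection{The stability threshold}

\begin{theorem}[Stability threshold]\label{thm:main}
Let $\A$ be transversal and let $\X$ be generic.
\begin{enumerate}
\item[(a)] Suppose that $\chi(\A)\le D-2$. For every admissible rule there are $C,\eps_0>0$ such that, for every $\eps$-perturbation with $\eps\le\eps_0$ and every $i$, the tilt is at most $C\eps$ at all but at most $\kappa_i-1$ indices of $J_i$.

The number $\kappa_i-1$ is exact. Given $Z\subset J_i$ of that size and $\eps>0$, there is an $\eps$-perturbation with a unique least-squares fit whose gradient is a nonzero vector of $\S_i$ at every index of $Z$.

\item[(b)] Suppose that $\chi(\A)\ge D-1$, so that $\alpha<n$. Let $K$ be any nonempty set of at most $n-\alpha$ indices $i$ with $c_i\ge2$. For every $\eps>0$ and every form $g$ of degree $n$, there are a set $T$ of $M-1$ indices and an $\eps$-perturbation $\Y$ moving only those points, such that the fit is unique and
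\begin{equation}\label{eq:control}
\nabla p_\Y(\y_j)\cong\nabla g(\x_j)\qquad\text{for all } j\in\bigcup_{i\in K}J_i\setminus T .
\end{equation}
There is also an $\eps$-perturbation moving only $T$ for which every admissible rule has zero gradient at all these indices.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:singular}, the function $p\mapsto\max_{j\in Z}\|\nabla p(\x_j)\|$ is a norm on $\I_{\A,n}$ whenever $Z\subset J_i$ has $\kappa_i$ elements. There are finitely many such sets, so all these norms are at least $a\|p\|$ for some $a>0$.

An admissible rule satisfies $\|\nu(\X)q_\Y\|=O(\eps)$. The null space of $\nu(\X)$ is $\I_{\A,n}$, so $q_\Y=p+O(\eps)$ with $p\in\I_{\A,n}$, and $\|p\|\ge1/2$ for small $\eps$. Consequently
\[
\nabla q_\Y(\y_j)=\nabla p(\x_j)+O(\eps).
\]
For $j\in J_i$, the vector $\nabla p(\x_j)$ is orthogonal to $\S_i$. Its norm is at least $a/2$, with at most $\kappa_i-1$ exceptions. This proves the bound on the tilt.

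Now let $|Z|=\kappa_i-1$. Lemma~\ref{lem:singular} gives a nonzero $p\in\I_{\A,n}$ that is singular at the points indexed by $Z$. Since $\alpha=n$ and $|Z|<\dim U_i\le M$, Lemma~\ref{lem:anchor} shows that $p$ is anchored at $[N]\setminus Z$. Choose $\b\in\S_i$ that is not orthogonal to any $\x_j$ with $j\in Z$. Apply Lemma~\ref{lem:steer} with $g=\langle\b,x\rangle^n$ and all $\z_j=0$. For $j\in Z$ and $\tau\ne0$,
\[
\nabla(p+\tau g)(\x_j)=\tau n\langle\b,\x_j\rangle^{n-1}\b\cong\b .
\]

(b) Take $0\ne f\in\I_{\A,\alpha}$. Choose $n-\alpha$ linear forms such that each vanishes on some $\S_i$ with $i\in K$, and each such $\S_i$ is annihilated by at least one of them. Since $c_i\ge2$ for $i\in K$, they can be chosen pairwise non-proportional, with none dividing $f$. Let $p$ be the product of $f$ and these forms.

By Lemma~\ref{lem:anchor} and the choice of the linear factors, $p$ is anchored at $[N]$. For $i\in K$, it is a product of two forms vanishing on $\S_i$, so $\nabla p=0$ on $\S_i$. Lemma~\ref{lem:steer}, with all $\z_j=0$ and $\tau\ne0$, gives \eqref{eq:control}. On the data $\Y^0$ of Lemma~\ref{lem:pin}, every admissible rule returns a multiple of $p$. This proves the last assertion.
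\end{proof}

\begin{example}
The experiments of \cite[\S6.1]{TV} include eight configurations of three subspaces in $\R^9$. The dimensions $(2,3,4)$, $(3,3,3)$, $(4,5,6)$ and $(2,5,8)$ have $\chi=15,15,9,9$, so generic data on them fall under part (b). The dimensions $(6,6,6)$, $(6,7,8)$, $(7,7,7)$ and $(8,8,8)$ have $\chi=6,3,3,0$ and fall under part (a). For $(6,6,6)$, the largest number of normals on one subspace that can be corrupted simultaneously is exactly $8$, however large the sample is. Example~\ref{eg} has $\chi=2=D-1$, the first unstable value.
\end{example}

\subsection{A stable choice of normals}
The instability comes from the way the polynomial is selected. The data themselves determine stable normals, as one sees by regularizing the fit and normalizing the gradient at the reference point alone. For $\mu>0$, put
\[
\|q\|_\mu^2=\|\nu(\Y)q\|^2+\mu^2\|q\|^2 .
\]

\begin{proposition}\label{prop:repair}
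Suppose that $\nu(\X)$ has null space $\I_{\A,n}$ and that $\x_j$ lies in only one subspace. There is a constant $C$ such that, for all sufficiently small $\eps\le\mu$ and every $\eps$-perturbation, any form maximizing $\|\nabla q(\y_j)\|/\|q\|_\mu$ has tilt at most $C\mu$ at $j$.
\end{proposition}
\begin{proof}
Let $j\in J_i$. Every $q$ satisfies $\dist(q,\I_{\A,n})=O(\|\nu(\X)q\|)=O(\|q\|_\mu)$. Therefore
\[
\|\pi_{\S_i}\nabla q(\y_j)\|=O\big(\dist(q,\I_{\A,n})+\eps\|q\|\big)=O(\|q\|_\mu).
\]
A general product $p=\ell_1\cdots\ell_n$, with $\ell_k$ vanishing on $\S_k$, has $\nabla p(\x_j)\ne0$ and $\|p\|_\mu=O(\mu)$. Comparison with $p$ shows that a maximizer satisfies $\|q\|_\mu=O(\mu)\|\nabla q(\y_j)\|$. Combining the two estimates proves the claim.
\end{proof}

\section{Consequences for the Affinity and the Clustering}\label{sec:FSASC}

\subsection{The data-driven threshold}
The choice \eqref{eq:delta} has a separate and simpler weakness, which is present on both sides of the threshold.

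\begin{proposition}\label{prop:zero}
Suppose that $N\ge M$, $L\ge2$, and each $\x_j$ lies in only one subspace. There are arbitrarily small perturbations for which FSASC with threshold \eqref{eq:delta} gives $\boldsymbol C=0$ for every $\gamma$.
\end{proposition}
\begin{proof}
A general product of linear forms in $\I_{\A,n}$ has nonzero gradient at every $\x_j$. Since $D\ge3$, it can be approximated by irreducible forms. A sufficiently close irreducible form $q$ has smooth zeros near every $\x_j$.

Choose unit smooth zeros $\y_j$ successively, so that the first $M-1$ have independent Veronese vectors and $\langle\nabla q(\y_j),\y_{j'}\rangle\ne0$ for $j\ne j'$. The first requirement is met as in Lemma~\ref{lem:pin}. For the second, each new point must avoid the zeros of $\langle\nabla q(\y_j),x\rangle$ and $\langle\nabla q(x),\y_j\rangle$ for the earlier indices $j$. These forms have degree less than $n$, and they are nonzero because their gradients at $\y_j$ are nonzero multiples of $\nabla q(\y_j)$. Proposition~\ref{prop:real} allows all these conditions to be met together.

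Now $p_\Y\cong q$, and Euler's identity gives $\beta=\delta=0$. Each filtration retains only its reference point in the first step, and so leaves its row zero.
\end{proof}

This example would disappear if $\delta$ were bounded below. The next two theorems allow $\delta$ to be chosen independently of \eqref{eq:delta}.

\subsection{Affinities without clusters}
Let $\lambda_2$ be the second smallest eigenvalue of the normalized Laplacian. An affinity that separates the clusters perfectly has $\lambda_2=0$, while a constant affinity has $\lambda_2=1$. An arrangement is \emph{linearly general} if $\dim\sum_{i\in K}\S_i=\min\{D,\sum_{i\in K}d_i\}$ for every $K\subset[n]$.

\begin{theorem}\label{thm:expander}
Let $\A$ be linearly general, with $n\ge3$ and $d_i+d_k<D$ for $i\ne k$. There is a constant $C$, depending only on $\A$, with the following property. Let $|J_i|=N/n\ge3M$ for all $i$, let $0<\delta_0<1$, and let $\eps>0$. Each of the following can be achieved by an $\eps$-perturbation that moves at most $M-1$ points.
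\begin{enumerate}
\item[(a)] SASC-D has $\lambda_2\ge1-C\sqrt{M/N}$.
\item[(b)] If $n$ is even, FSASC has $\lambda_2\ge1-C\sqrt{M/N}$ for every $L$ and every $\delta\le\delta_0$.
\item[(c)] For any $n$, FSASC has $\lambda_2\ge1-C(M/N+\sqrt{\delta_0})^{1/2}$ for every $L$ and every $\delta\le\delta_0$, provided that this bound is positive.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\eps$ is small. Choose a linear form $\ell_i$ vanishing on $\S_i+\S_{i+1}$, with indices modulo $n$. These forms can be taken pairwise non-proportional. Indeed, $\ell_i$ is forced up to scale only when $\S_i+\S_{i+1}$ is a hyperplane, and by linear generality such a hyperplane contains no third subspace.

The product $p=\ell_1\cdots\ell_n$ is anchored at $[N]$ and singular on all of $\A$. By Lemma~\ref{lem:steer}, we can arrange that $\nabla p_\Y(\y_j)\cong\nabla g(\x_j)$ for every $j\notin T$, with $g$ of our choice.

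For (a) and (c), fix a closed spherical cap disjoint from $\A$. Averaging over this cap gives a unit vector $\b$ in it, orthogonal to no $\x_j$, such that $\langle\b,\x_j\rangle^2\le2\delta_0$ for only $O(\sqrt{\delta_0}\,N)$ indices. Take $g=\langle\b,x\rangle^n$. In case (a), put $E=T$. In case (c), let $E$ consist of $T$ and these indices. In the latter case every $j\notin E$ is rejected, because $1-\sqrt{1-s^2}\ge s^2/2$.

In both cases, all rows of $\boldsymbol C$ outside $E$ equal one vector $a^\top$, whose entries are bounded below by a positive constant. Put $C^0=\one a^\top$. For $C$ large, positivity of the bound in (c) implies $|E|\le N/2$. Thus in both cases all column sums of $\boldsymbol C$ are at least a constant times $N$.

For (b), take $g=\|x\|^n$ and $E=T$. Then $\b_j=\pm\y_j$ for $j\notin E$, so these indices have loss $1$ and are rejected. By \eqref{eq:rejected}, their rows agree with those of
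\[
C^0_{jj'}=\sqrt{1-\langle\y_j,\y_{j'}\rangle^2}=2^{-1/2}\,\|\y_j\y_j^\top-\y_{j'}\y_{j'}^\top\|_F .
\]
The subspaces meet pairwise only at the origin, so the column sums of $\boldsymbol C$ are again at least a constant times $N$.

In all cases, $W^0=C^0+(C^0)^\top$ is negative semidefinite on $\one^\perp$. This is immediate in (a) and (c). In (b) it is Schoenberg's theorem that matrices of Euclidean distances have this property \cite{Schoenberg}. Hence $\Delta^{-1/2}W^0\Delta^{-1/2}$ has at most one positive eigenvalue.

Finally, $\|W-W^0\|\le2\sqrt{|E|N}$ and $\|\Delta^{-1}\|=O(1/N)$. By Weyl's inequality, the second largest eigenvalue of $G$ is at most $O(\sqrt{|E|/N})$.
\end{proof}

\subsection{Prescribing the clustering}
By moving all the points, one can also create a false cluster structure. This is possible even for orthogonal lines, where the true clustering is obvious.

\begin{theorem}\label{thm:partition}
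Let $D=n\ge3$ and $\S_i=\Span(\e_i)$. Fix $0<\delta_0<1$ and $\eta>0$, and let $m$ be sufficiently large. Let $K_1,\dots,K_n$ be any partition of the indices with $|J_i\cap K_k|=m$ for all $i,k$.

For every $\eps>0$ there is an $\eps$-perturbation with a unique fit such that the following holds for FSASC, for every $L$ and every $\delta\le\delta_0$. The $n$ largest eigenvalues of $G$ are separated from the rest by a gap independent of $m$ and $\eps$. The orthogonal projector onto their eigenspace is within $\eta$, in operator norm, of the projector onto $\Span(\one_{K_1},\dots,\one_{K_n})$.
\end{theorem}

The matrix of eigenvectors is then within $O(\eta)$ in Frobenius norm of a matrix with $n$ distinct rows, one for each $K_k$, at mutual distance $\sqrt{2n/N}$. By the standard rounding bound \cite[Lemma 5.3]{LR}, any constant-factor approximation to $k$-means returns the partition $\{K_k\}$ up to $O(\eta^2)N$ points. Here the constants depend on $n$ and on the approximation factor. The clustering error is therefore at least $1-1/n-O(\eta^2)$, while $1-1/n$ is the largest possible error.

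\begin{proof}
Signs of data points affect neither the fit nor the affinity, so assume that $\x_j=\e_i$ for $j\in J_i$. We may also take $\eps$ as small as we wish.

\emph{Step 1: prescribing individual normals.} We need an anchored form $p$ of degree $n$ that is singular at each $\e_i$, with Hessian nondegenerate on $\e_i^\perp$. For $n=3$, take $p=x_1x_2x_3$.

For $n\ge4$, consider the space of forms of degree $n$ singular at all $\e_i$. It contains the monomials $x_i^2x_k^{n-2}$, $i\neq k$, so the $\e_i$ are its only projective base points. By Bertini's theorem, a general member has finitely many singular points in $\mathbb P^{n-1}_{\mathbb C}$. It is therefore irreducible, since $n-1\ge3$. Choose such a real member $p$ close to
\[
\sum_i x_i^{n-2}\sum_{k<l,\ k,l\ne i}x_kx_l .
\]
Its Hessian on $\e_i^\perp$ is nondegenerate and indefinite. By the Morse lemma, smooth zeros accumulate at $\e_i$. Hence $p$ is anchored for large $m$.

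Apply Lemma~\ref{lem:steer} with $g=\frac1n\sum_ix_i^n$. For $j\in J_i\setminus T$,
\[
\nabla(p+\tau g)(\e_i+\tau\z_j)=\tau\big(\e_i+\nabla^2p(\e_i)\z_j\big)+O(\tau^2).
\]
The Hessian kills $\e_i$ by Euler's identity, so its range is $\e_i^\perp$. Thus, as $\tau\to0$, each $\b_j$ can independently be made to tend, up to sign, to any unit vector with nonzero $i$th coordinate.

\emph{Step 2: choosing the rows.} If $R\in(0,1)^n$ and $\|R\|^2=n-1$, then the vector with coordinates $b_l=\sqrt{1-R_l^2}$ is such a unit vector. Fix $0<s<\min\{1-\delta_0,1/2\}$, and define $\rho\in(s,1)$ by $s^2+(n-1)\rho^2=n-1$. Write $[\,\cdot\,]$ for the indicator of a condition. For small $t>0$, put
\[
R^{ik}_l=\rho-(\rho-s)[l=i]+t[l=k]+a_{ik},
\]
where $a_{ik}=O(t)$ is chosen so that $\|R^{ik}\|^2=n-1$. The number $a_{ik}$ depends on $(i,k)$ only through whether $i=k$.

Assign the corresponding normal to every $j\in(J_i\cap K_k)\setminus T$. Its loss tends to $1-R_i^{ik}>\delta_0$, so $j$ is rejected. By \eqref{eq:rejected}, $C_{jj'}$ is as close as we wish to $R^{ik}_{i'}$ for $j'\in J_{i'}$.

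\emph{Step 3: the limiting spectrum.} Define the $n^2\times n^2$ matrix
\[
\overline W_{ik,i'k'}=R^{ik}_{i'}+R^{i'k'}_i ,
\]
and let $\overline\Delta$ and $\overline G$ be its degree matrix and its normalization. Regard vectors as $n\times n$ arrays. Let $V_0$ be spanned by the all-ones array and the identity array, and let $V_1=V_0^\perp$. Both $\overline W$ and $\overline\Delta$ commute with simultaneous permutations of the two indices, so they preserve $V_0$ and $V_1$.

For an array $v$, put $h_i=\sum_kv_{ik}$ and $f_k=\sum_iv_{ik}$. If the entries of $v$ sum to zero, then
\begin{equation}\label{eq:quad}
v^\top\overline Wv=-2(\rho-s)\|h\|^2+2t\langle h,f\rangle .
\end{equation}
If moreover $v\in V_1$, then
\begin{equation}\label{eq:range}
(\overline Wv)_{ik}=-2(\rho-s)h_i+t(h_k+f_i).
\end{equation}
The form \eqref{eq:quad} vanishes on the zero-sum line of $V_0$. Hence $\overline G$ has exactly one positive eigenvalue on $V_0$, with eigenvector $\overline\Delta^{1/2}\one$. On $V_1$, the pair $(h,f)$ ranges over all pairs of zero-sum vectors, so \eqref{eq:quad} has positive index $n-1$. Therefore $\overline G$ has exactly $n$ positive eigenvalues.

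Let $P\subset V_1$ be the span of the solutions of $\overline Wv=\lambda\overline\Delta v$ with $\lambda>0$, and let $v\in P$ be a unit vector. Positivity of \eqref{eq:quad} gives $\|h\|=O(t)$. Also $\overline\Delta v\in\overline WV_1$, and $\overline\Delta$ is within $O(t)$ of a fixed positive multiple of the identity. By \eqref{eq:range}, $v$ is within $O(t)$ of a function of $i$ plus a function of $k$. Since its row sums are $O(t)$, it is within $O(t)$ of a function of $k$ alone.

The positive eigenspace of $\overline G$ is thus within $O(t)$ of the $n$-dimensional space of functions of $k$. Fix $t$ so that the two projectors differ by at most $\eta/2$.

\emph{Step 4: returning to the data.} Let $G^0=\overline G\otimes(\one\one^\top/m)$, with blocks indexed by the sets $J_i\cap K_k$. It has the same nonzero eigenvalues as $\overline G$. Its $n$th eigenvalue is a positive constant and its $(n+1)$st is at most zero.

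All column sums of $\boldsymbol C$ are at least a constant times $N$. The entries of $G-G^0$ are therefore $O(1/N)$ in the rows and columns indexed by $T$. Elsewhere they are $O(M/N^2)$ once $\eps$ and $\tau$ are small enough. Hence $\|G-G^0\|=O(\sqrt{M/N})$. Weyl's inequality and the Davis--Kahan theorem \cite{DK} finish the proof for large $m$.
\end{proof}

\section{Gaussian Noise}\label{sec:gauss}
The perturbations above are finely tuned. We now show that random noise can produce the same mechanism. In the model of \cite[\S6.1]{TV}, a sample from $\S$ is $\z/\|\z\|$, where $\z$ is a centered Gaussian vector with covariance $\pi_\S+\sigma^2\pi_{\S^\perp}$.

Take the arrangement of Example~\ref{eg} in the coordinates
\begin{equation}\label{eq:coords}
u=\frac{x_1+x_2}{\sqrt2},\qquad v=x_3,\qquad w=\frac{x_1-x_2}{\sqrt2}.
\end{equation}
The choice matters, because the algorithm normalizes the coefficients in $x_1,x_2,x_3$. With $N/3$ independent samples from each subspace, $\frac3N\nu(\Y)^\top\nu(\Y)$ converges to the bilinear form
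\[
Q_\sigma(p,q)=\sum_{i=1}^3\E\big[p(\y^{(i)})\,q(\y^{(i)})\big],
\]
where $\y^{(i)}$ is a sample from $\S_i$.

\subsection{The population fit}

\begin{lemma}\label{lem:population}
There is $\theta_0>0$ such that, for $0<\theta<\theta_0$ and all sufficiently small $\sigma>0$, the smallest eigenvalue of $Q_\sigma$ is simple, with eigenvector
\[
q_\sigma=vw^2+\sigma h_\theta+o(\sigma),\qquad 0\ne h_\theta\in\Span(u^2v,v^3).
\]
Moreover, $h_\theta$ has a nonzero limit as $\theta\to0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the term of order $\sigma$.} For $i=2,3$, let $r_i$ be the distance to the line $\S_i$. A sample from that line has density
\[
\frac{\sigma}{4\pi}\big(r_i^2+\sigma^2(1-r_i^2)\big)^{-3/2}
\]
with respect to area on the unit sphere. For cubics $p,q$ vanishing on both lines, dominated convergence shows that the lines contribute $\sigma\mathcal E_\theta(p,q)+o(\sigma)$ to $Q_\sigma(p,q)$, where
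\[
\mathcal E_\theta(p,q)=\frac1{4\pi}\sum_{i=2}^3\int pq\,r_i^{-3}.
\]
The integrals converge because $pq=O(r_i^2)$.

For a sample from the plane, the direction of $(u,v)$ is uniform and independent of $w$. If $Z_1,Z_2,Z_3$ are independent standard Gaussians, then
\[
\E[w^2]\le\E\Big[\Big(\sigma|Z_3|\big/\sqrt{Z_1^2+Z_2^2}\Big)^{3/2}\Big]=O(\sigma^{3/2}).
\]
Every element of $\I_{\A,3}$ is divisible by $w$. Thus $Q_\sigma=\sigma\mathcal E_\theta+o(\sigma)$ on $\I_{\A,3}$.

\emph{Step 2: the minimizer of $\mathcal E_\theta$.} A basis of $\I_{\A,3}$ is
\[
uvw,\qquad vw^2,\qquad v^2w,\qquad w^3-u^2w\tan^2\theta .
\]
The matrix of $\mathcal E_\theta$ in this basis is continuous up to $\theta=0$, as one sees by rotating each line to the $u$-axis. At $\theta=0$, put $(v,w)=r(\cos\varphi,\sin\varphi)$ with $r=\sqrt{1-u^2}$. The area element is $du\,d\varphi$, and
\[
\int_{-1}^1u^2r\,du=\frac\pi8,\qquad \int_{-1}^1r^3\,du=\frac{3\pi}8 .
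\]
The means of $\cos^2\varphi\sin^2\varphi$, $\cos^2\varphi\sin^4\varphi$ and $\sin^6\varphi$ are $1/8$, $1/16$ and $5/16$. So the matrix of $\mathcal E_0$ is $\frac\pi{128}A$, and by \eqref{eq:coords} the Gram matrix of the coefficient vectors is $B$, where
\[
A=\begin{pmatrix}2&0&0&0\\0&3&0&0\\0&0&3&3\\0&0&3&15\end{pmatrix},\qquad B=\diag\Big(\frac12,\frac32,1,\frac52\Big).
\]
The matrix
\[
A-2B=\begin{pmatrix}1&0&0&0\\0&0&0&0\\0&0&1&3\\0&0&3&10\end{pmatrix}
\]
is positive semidefinite, with kernel spanned by the second basis vector. Hence $p_0=vw^2$ is the unique minimizer of $\mathcal E_0(p,p)/\|p\|^2$, up to scale.

The sign changes of $u$, $v$ and $w$ are signed permutations of $x_1,x_2,x_3$. They preserve the coefficient norm, $Q_\sigma$ and $\mathcal E_\theta$. Up to scale, $p_0$ is the only element of $\I_{\A,3}$ with its parities, so it is an eigenvector of $\mathcal E_\theta$ for every $\theta$. By continuity it remains the unique minimizer for small $\theta$. Call the minimum $\lambda_\theta$.

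\emph{Step 3: convergence of the fit.} Let $\lambda(\sigma)$ be the smallest eigenvalue of $Q_\sigma$. Testing with $p_0$ gives $\lambda(\sigma)\le\sigma\lambda_\theta+o(\sigma)$. Any limit $q$ of unit minimizers satisfies $Q_0(q,q)=0$, and so lies in $\I_{\A,3}$. Along the corresponding sequence, Fatou's lemma applied to the contribution of the lines gives
\[
\mathcal E_\theta(q,q)\le\liminf\lambda(\sigma)/\sigma\le\lambda_\theta .
\]
Thus $q\cong p_0$ and $\lambda(\sigma)/\sigma\to\lambda_\theta$.

The eigenvalue is simple for small $\sigma$, since otherwise some unit minimizers would be orthogonal to $p_0$. Its eigenvector therefore has the parities of $p_0$. We can write it as $p_0+k_\sigma$, where $k_\sigma\in\Span(u^2v,v^3)$ and $k_\sigma\to0$.

\emph{Step 4: the correction.} Let $\Gamma(p,q)$ be the mean of $pq$ over the unit circle of the plane. It is positive definite on $\Span(u^2v,v^3)$. Every $h$ in this span vanishes on both lines. By Step 1, the equation $Q_\sigma(p_0+k_\sigma,h)=\lambda(\sigma)\langle p_0+k_\sigma,h\rangle$ reads
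\[
(1+o(1))\,\Gamma(k_\sigma,h)+\sigma\mathcal E_\theta(p_0,h)=\sigma\lambda_\theta\langle p_0,h\rangle+o(\sigma).
\]
Hence $k_\sigma/\sigma\to h_\theta$, where $h_\theta$ is determined by
\[
\Gamma(h_\theta,h)=\lambda_\theta\langle p_0,h\rangle-\mathcal E_\theta(p_0,h).
\]
The right side is continuous up to $\theta=0$. For $h=v^3$ it is negative, also at $\theta=0$, because $\langle p_0,v^3\rangle=0$ and $p_0v^3=v^4w^2\ge0$. Thus $h_\theta$ and its limit are nonzero.
\end{proof}

\subsection{The normals and the affinity}

\begin{theorem}[Inconsistency under Gaussian noise]\label{thm:gauss}
Fix $\gamma>0$ and $L$. For every sufficiently small $\theta>0$, there is a function $N_0(\sigma)$ with the following property. Run FSASC with threshold \eqref{eq:delta} on $N\ge N_0(\sigma)$ samples from the arrangement above, with $N/3$ from each subspace. Then, as $\sigma\to0$:
\begin{enumerate}
\item[(a)] the tilt at a sample from the plane converges in distribution to a random variable that is almost surely positive;
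\item[(b)] the threshold $\delta$ converges in probability to a positive constant;
\item[(c)] for a sample $j$ from $\S_2$ and a sample $j'$ from $\S_3$, the affinity $C_{jj'}$ converges in probability to $\cos2\theta$.
\end{enumerate}
\end{theorem}

A correct filtration would give affinity $0$ in (c). The limit $\cos2\theta$ is simply the cosine of the angle between the lines, so the filtration has done nothing to separate them.

\begin{proof}
By Lemma~\ref{lem:population} and the law of large numbers, we can choose $N_0(\sigma)\to\infty$ so that, after scaling, $p_\Y=vw^2+\sigma h_\theta+o(\sigma)$ in probability. All limits below are in probability.

At the unnormalized sample $(Z_1,Z_2,\sigma Z_3)$ from the plane,
\begin{equation}\label{eq:limitgrad}
\sigma^{-1}\nabla p_\Y\longrightarrow\big(\partial_uh_\theta(Z_1,Z_2),\ \partial_vh_\theta(Z_1,Z_2),\ 2Z_2Z_3\big).
\end{equation}
The inner product of the limit with $(Z_1,Z_2,0)$ is $3h_\theta(Z_1,Z_2)$, which is almost surely nonzero. This proves (a).

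On both lines the gradient tends to $(0,\sin^2\theta,0)$, so the lines contribute $o(1)$ to $\beta$. By \eqref{eq:limitgrad} and bounded convergence, $\beta$ tends to a constant $\beta_\theta>0$, which proves (b). Since $h_\theta$ has a nonzero limit as $\theta\to0$, so does $\beta_\theta$. We may therefore assume that
\begin{equation}\label{eq:small}
1-\cos2\theta<\gamma\beta_\theta .
\end{equation}

Consider the filtration at a sample from $\S_2$. Its first hyperplane tends to $\{v=0\}$. The reference point survives, as do all but $o(N)$ samples from the lines. So does a positive fraction of the samples from the plane, including those close enough to the $u$-axis.

After projection, all but $o(N)$ survivors are within $o(1)$ of three distinct lines: $\S_2$, $\S_3$ and the $u$-axis. Each of these lines carries a positive fraction of points with norm bounded below. The binary cubic vanishing on the three lines has mean squared residual $o(1)$, so the second fitted polynomial does too. Every limit of that polynomial must vanish on all three lines, and is therefore a nonzero multiple of that cubic.

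The cubic has simple factors, so the second hyperplane tends to $\S_2$. The reference point has loss $o(1)$. A sample from $\S_3$ has loss tending to $1-\cos2\theta$, and it survives by \eqref{eq:small}. The filtration has now reached dimension one and stops, with $C_{jj'}\to\cos2\theta$.
\end{proof}

\section{Conclusions and Future Research}
The noiseless guarantee of \cite{TV} does not extend to a stability theorem for FSASC under the same hypotheses. For transversal arrangements and generic data, the first fitted normals are stable outside a bounded set of points exactly when $\chi(\A)\le D-2$. Beyond that range, neither more data nor a global gradient normalization prevents their corruption, although a regularized fit tied to the reference point does.

The positive statements, Theorem~\ref{thm:main}(a) and Proposition~\ref{prop:repair}, concern one step of a filtration. The perturbations in sections~\ref{sec:theory} and~\ref{sec:FSASC} are adversarial, and Theorem~\ref{thm:gauss} uses a symmetric arrangement and large samples. Our results are therefore compatible with the good experimental performance reported in \cite{TV}. It remains open whether FSASC is consistent under vanishing Gaussian noise for almost every arrangement.

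\appendix
\section{Notions From Algebra and Real Algebraic Geometry}\label{app}

\begin{theorem}[{\cite[Proposition 3.4]{CH}, \cite[Corollaries 4.7 and 4.8]{Derksen}}]\label{thm:quoted}
Let $V_1,\dots,V_r$ be transversal proper subspaces of $\R^d$, possibly zero, with codimensions $c_1,\dots,c_r$. The space of forms of degree $r$ vanishing on their union is spanned by the products $\ell_1\cdots\ell_r$ of linear forms with $\ell_i$ vanishing on $V_i$. Its dimension is
\[
\sum_{K\subset[r],\ c_K<d}(-1)^{|K|}\binom{r+d-1-c_K}{d-1-c_K},\qquad c_K=\sum_{i\in K}c_i .
\]
\end{theorem}

The sum is the coefficient of $t^{d-1}$ in
\[
(1-t)^{-r-1}\prod_i(1-t^{c_i})=(1-t)^{-1}\prod_i(1+t+\dots+t^{c_i-1}).
\]
It therefore counts the integer vectors with $0\le a_i<c_i$ and $\sum_ia_i\le d-1$. This is the form used in Lemma~\ref{lem:alpha}.

The following fact is standard; see \cite[\S4.5]{BCR}.

\begin{proposition}\label{prop:real}
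Let $f$ be an irreducible real polynomial with a smooth zero $\y$. If $f$ does not divide $h$, then every neighborhood of $\y$ contains a smooth zero of $f$ at which $h\ne0$.
\end{proposition}
\begin{proof}
Near $\y$, the zeros of $f$ are smooth and form a manifold of dimension $D-1$. The common zeros of the coprime polynomials $f$ and $h$ have dimension at most $D-2$.
\end{proof}

\end{document}
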